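\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\cmod}{\ensuremath{\mathbf{C}^2_{\mathrm{mod}}}}
\newcommand{\WFOMC}{\mathsf{WFOMC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vk}{\mathbf{k}}
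\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\veps}{\boldsymbol{\varepsilon}}
\newcommand{\mon}{\mathfrak{u}}

\title{Model Counting in Time $n^{2p/3+O(1)}$ for Normal-Form \ctwo{} Sentences with $p$ 1-Types and Rational Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted first-order model counting (WFOMC) adds up the weights of the models of a sentence on an $n$-element domain. For two-variable logic with counting quantifiers, \ctwo{}, this takes time polynomial in $n$, but the degree is large. For a sentence in Scott normal form with $p$ 1-types and counting thresholds $k_1,\dots,k_M$, Sun et al.\ recently obtained the exponent $2p\prod_i(k_i+1)+2^M-2$. We give a deterministic algorithm that computes the exact count with $O(n^{2p/3+25})$ bit operations, for every fixed sentence in the same normal form and all fixed rational weights. This exponent involves neither the thresholds nor $M$. For large $p$ the running time is also far below $\Theta(n^{p-1})$, the number of ways to distribute the domain among the 1-types. If modulo counting conjuncts with moduli $k'_j$ are added, the bound holds with $p\prod_jk'_j$ in place of $p$. The main tool is an approximate identity, built from short lattice vectors and Hermite--Pad\'e approximation, that lets us sum out one 1-type at a time while storing only polynomials of degree about $n^{2/3}$. The results are asymptotic, with multiplicative constants that depend on the sentence and the weights.
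\end{abstract}

\section{Introduction}

In \emph{weighted first-order model counting} (WFOMC) one is given a sentence, weights for the true and false atoms of each predicate, and a number $n$. The task is to find the total weight of the models on $\{1,\dots,n\}$. Partition functions of Markov logic networks~\cite{RD06} have this form, and so do many counts of labelled structures. For instance, adding $\forall x\exists^{=k}y\colon E(x,y)$ to the axioms of simple graphs gives a sentence whose model count is the number of $k$-regular graphs.

Since sentences are usually small and domains large, one fixes the sentence and the weights and measures the cost in $n$. A fragment is \emph{domain-liftable} if this cost is always polynomial. The two-variable fragment \fotwo{} is domain-liftable~\cite{VdB11,VMD14}, and so are its extensions \ctwo{} with counting quantifiers~\cite{Kuz21} and \cmod{} with modulo counting quantifiers~\cite{Sun26}. The remaining question is the degree of the polynomial.

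Two quantities drive this degree. The first is the number $p$ of \emph{1-types}, the possible local descriptions of an element. The standard formula for \fotwo{}~\cite{BVGS15} has one summand for each of the $\binom{n+p-1}{p-1}$ \emph{configurations}, which record how many elements have each 1-type. The second is the size of the counting thresholds. For a normal-form sentence with conjuncts $\forall x\exists^{=k_i}y\colon R_i(x,y)$, $i=1,\dots,M$, Sun, Klipfel, Ku\v{z}elka, Wang and Chang~\cite{Sun26} refine the 1-types by partial counts and obtain the bound
\begin{equation}\label{eq:old}
O\bigl(n^{2D+2^M-2}\bigr),\qquad D=p\prod_{i=1}^M(k_i+1).
\end{equation}
They ask whether the dependence on the thresholds can be lowered further.

We improve the dependence on both quantities. The thresholds are absorbed into a fixed number of auxiliary Gaussian variables, which leaves a single sum over configurations. Its summand couples all $p$ coordinates in three ways: through a quadratic exponent, through Gaussian moments, and through powers such as $n_i^{n_j}$. Our main work is to evaluate this sum without listing its terms.

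Our contributions, all for fixed sentences and fixed rational weights, are the following.
\begin{itemize}
\item For \ctwo{} sentences in the normal form of~\cite{Sun26}, we compute WFOMC exactly and deterministically with $O(n^{2p/3+25})$ bit operations (Theorem~\ref{thm:main}).
\item If every binary predicate of such a sentence is one of the $R_i$, then $O(n^{p/2+18})$ bit operations suffice (Theorem~\ref{thm:main}).
\item For the normal form of \cmod{} with moduli $k'_j$, we obtain the exponent $\frac23p\prod_jk'_j+25$ (Theorem~\ref{thm:mod}).
\item For arbitrary \cmod{} sentences over unary and binary predicates, we obtain an explicit exponent that does not depend on the thresholds (Corollary~\ref{cor:all}).
\end{itemize}
We do not treat order axioms or cardinality constraints on binary predicates.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:algo} develops the algorithm for \ctwo{}, and Section~\ref{sec:mod} extends it to modulo counting. Section~\ref{sec:conclusion} lists open problems.

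\section{Related Work}\label{sec:related}

\paragraph{Exponents for two-variable logic.}
T\'oth and Ku\v{z}elka~\cite{TK24} bounded the exponent for \ctwo{} by an expression that is quadratic in each threshold, and \eqref{eq:old} made it linear. The counting pass in the later sampler of Zou et al.~\cite{Zou26} also has an exponent linear in each threshold. A second line of work exploits special structure in the interactions between 1-types. It includes the cell graphs of van Bremen and Ku\v{z}elka~\cite{vBK21} and the boundary profile decompositions of Zheng et al.~\cite{Zheng26}. The exponent in~\cite{Zheng26} is a width parameter, which can equal the number of 1-types. For \ctwo{} it is measured after the reduction of~\cite{TK24}. Our general bound assumes nothing about the interactions.

\paragraph{Gaussian moments and bounded degrees.}
Gessel~\cite{Gessel90} proved that the numbers of labelled $k$-regular graphs are P-recursive, by expanding the edge generating function in power sums. Chyzak and Mishna~\cite{CM24} compute the corresponding differential equations by reductions. Lemma~\ref{lem:gauss} adapts Gessel's expansion to several 1-types, in the form of the Hubbard--Stratonovich transformation~\cite{Hubbard59}. Setting aside the elements of rare 1-types is a standard step in the model theory of \ctwo{}~\cite{GOR97}.

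\paragraph{Reduction and deformation.}
Lowering degrees by integration by parts is the idea of Griffiths--Dwork reduction; see~\cite{BLS13}. Deforming to a diagonal polynomial and removing one variable at a time appear in Lauder's point-counting algorithms~\cite{Lauder04,Lauder06}. We follow this pattern. Our sum runs over a lattice and has a quadratic phase, so integration by parts in the summation variables is not available. The new step is to replace it by a numerically stable identity of high order.

\paragraph{Other ingredients.}
The contour integral in Lemma~\ref{lem:hermite} is Hermite's construction for the exponential function, as used by Mahler~\cite{Mahler32}. Interpolation along a random line is from Beaver and Feigenbaum~\cite{BF90}, and we derandomize it with Raghavan's pessimistic estimators~\cite{Rag88}. Kedlaya and Umans~\cite{KU11} speed up a finite-field computation by lifting it to characteristic zero, as we do. Ku\v{z}elka~\cite{Kuz20} used roots of unity to impose constraints in WFOMC.

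\section{Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$ and use $\ind{\cdot}$ for indicators. Vectors are bold, with entries $\vc[i]$ or $c_i$. We write $|\vc|$ for the 1-norm, $|\vc|_\infty$ for the maximum norm, $\vx^{\vc}=\prod_ix_i^{c_i}$ and $\vc!=\prod_ic_i!$. The fractional part of $x$ is $\{x\}$, and $\ii=\sqrt{-1}$.

\subsection{Logic and Weighted Model Counting}

Vocabularies consist of unary and binary predicates, and the domain is $[n]$ with $n\ge1$. Sentences of \ctwo{} use the variables $x,y$ and the quantifiers $\forall$, $\exists$, $\exists^{=k}$, $\exists^{\le k}$ and $\exists^{\ge k}$. The logic \cmod{} also has $\exists^{=r,k}$, $\exists^{\le r,k}$ and $\exists^{\ge r,k}$, which compare $r$ with the remainder modulo $k$ of the number of witnesses.

Each predicate $P$ has two rational weights $w(P)$ and $\bar w(P)$, of any sign. The weight $\mathcal W(L)$ of a set $L$ of literals has a factor $w(P)$ for each positive $P$-literal and a factor $\bar w(P)$ for each negative one. Regarding models as sets of ground literals, $\WFOMC(\Gamma,n,w,\bar w)$ is the total weight of the models of $\Gamma$ on $[n]$.

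\subsection{1-Types and 2-Tables}

Let $\psi(x,y)$ be quantifier-free. A \emph{1-type} $\tau$ assigns truth values to all atoms $P(x)$ and $R(x,x)$ so that $\psi(x,x)$ holds. A \emph{2-table} $\pi$ assigns truth values to all atoms $R(x,y)$ and $R(y,x)$. Let $\tau_1,\dots,\tau_p$ be the 1-types. We write $\Pi_{ij}$ for the set of 2-tables $\pi$ such that $\tau_i(x)\land\pi(x,y)\land\tau_j(y)$ implies $\psi(x,y)\land\psi(y,x)$ for distinct $x,y$.

\subsection{Gaussian Moments}

For a polynomial in variables $\vxi$, let $\E$ be its expectation when the $\xi_i$ are independent standard normals. Thus $\E\,\vxi^{\vc}$ is the integer $\prod_i(c_i-1)!!$ if all $c_i$ are even, and is $0$ otherwise. It follows that
\begin{equation}\label{eq:stein}
\E[\partial_{\xi_i}f-\xi_if]=0 .
\end{equation}
A \emph{Gaussian pair} is $u=\xi+\ii\xi'$, $v=(\xi-\ii\xi')/2$ for two fresh variables $\xi,\xi'$. As formal power series in $a$ and $b$,
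\begin{equation}\label{eq:pair}
\E\exp(au+bv)=\exp(ab),\qquad\text{that is,}\qquad \E[u^iv^j]=i!\,\ind{i=j}.
\end{equation}

\subsection{Cost Model}

Time means bit operations. Hidden constants may depend on the sentence and the weights, and on nothing else. We write $\Ot(T)$ for $O(T\log^Cn)$, and call a number \emph{polynomially bounded} if its modulus is at most $n^C$, where $C$ is such a constant. We assume throughout that $n$ is large enough. The finitely many other values are handled by enumeration.

\section{\texorpdfstring{The Algorithm for \ctwo{}}{The Algorithm for C2}}\label{sec:algo}

\subsection{Normal Form and Counting Systems}

We use the normal form of~\cite{Sun26}:
\begin{equation}\label{eq:nf}
\Gamma=\forall x\forall y\colon\psi(x,y)\ \land\bigwedge_{i\in[M]}\forall x\exists^{=k_i}y\colon R_i(x,y)\ \land\bigwedge_{j\in[N]}\exists^{=u_j}x\colon U_j(x),
\end{equation}
where $\psi$ is quantifier-free and has $p$ 1-types. We first describe its model count algebraically. Let $\F=\mathbb Q(\zeta)$, where $\zeta$ is a root of unity whose order is a multiple of $4$ and of all moduli that occur.

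\begin{definition}[Counting system]\label{def:system}
A \emph{counting system} with \emph{states} $[p]$ consists of
\begin{itemize}
\item finitely supported functions $\lambda_i\colon\N^M\to\F$, viewed as linear functionals $\vx^{\vc}\mapsto\lambda_i(\vc)$;
\item polynomials $Q_{ij}(\vx,\vy)=Q_{ji}(\vy,\vx)$ over $\F$, in two blocks of $M$ variables;
\item finitely many \emph{global conditions}. Each prescribes, exactly or modulo a fixed integer, the number of elements whose state lies in a given set.
\end{itemize}
For $\sigma\colon[n]\to[p]$, let $Z(\sigma)$ be the number obtained from $\prod_{a<a'}Q_{\sigma(a)\sigma(a')}(\vx_a,\vx_{a'})$ by applying $\lambda_{\sigma(a)}$ to the block $\vx_a$ for every $a\in[n]$. The \emph{value} $Z_n$ is the sum of $Z(\sigma)$ over all $\sigma$ that satisfy the global conditions. We put $\rho_{ij}=Q_{ij}(\mathbf 0,\mathbf 0)$.
\end{definition}

\begin{lemma}\label{lem:system}
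For $\Gamma$ as in \eqref{eq:nf} there is a counting system with $p$ states and $Z_n=\WFOMC(\Gamma,n,w,\bar w)$. If every binary predicate is one of the $R_i$, then all nonzero $\rho_{ij}$ are equal.
\end{lemma}

\begin{proof}
Let $\#\tau$, $\#\pi(x)$ and $\#\pi(y)$ be the vectors in $\{0,1\}^M$ that list the truth values of $R_i(x,x)$ in $\tau$, of $R_i(x,y)$ in $\pi$, and of $R_i(y,x)$ in $\pi$. Put
\[
Q_{ij}=\sum_{\pi\in\Pi_{ij}}\mathcal W(\pi)\,\vx^{\#\pi(x)}\vy^{\#\pi(y)},\qquad
\lambda_i(\vc)=\mathcal W(\tau_i)\,\ind{\vc+\#\tau_i=(k_1,\dots,k_M)}.
\]
Expanding the product over pairs chooses an allowed 2-table for each pair. The exponent of $\vx_a$ then counts the witnesses of $a$ other than $a$ itself, so the $\lambda_i$ enforce the conjuncts on the $R_i$. The conjuncts on the $U_j$ are global conditions. Under the extra assumption, only the all-false 2-table can contribute to $\rho_{ij}$.
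\end{proof}

\subsection{Gaussian Sums}

For a symmetric $q\times q$ matrix $\rho$ define
\[
\theta(\vn)=\prod_i\rho_{ii}^{\,n_i(n_i-1)/2}\prod_{i<j}\rho_{ij}^{\,n_in_j}.
\]

\begin{definition}[Gaussian sum]
A \emph{Gaussian sum} of dimension $q$ is given by such a matrix and by polynomials $P_0(\vxi)$ and $P_1(\vm,\vxi),\dots,P_q(\vm,\vxi)$, where $\vm=(m_1,\dots,m_q)$. Its values are
\begin{equation}\label{eq:sum}
\Sigma_k(\rho)=\sum_{\vn\in\N^q,\ |\vn|=k}\binom{k}{\vn}\,\theta(\vn)\ \E\Bigl[P_0(\vxi)\prod_{i=1}^qP_i(\vn,\vxi)^{n_i}\Bigr].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:gauss}
The value $Z_n$ of a counting system with $p$ states is a fixed finite $\F$-linear combination of expressions $n(n-1)\cdots(n-o+1)\,\Sigma_{n-o}$. Here each $o\in\N$ is a constant and each $\Sigma$ is a fixed Gaussian sum over $\F$. The matrix of $\Sigma$ is a principal submatrix of $(\rho_{ij})$ without zero entries.
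\end{lemma}

\begin{proof}
\emph{Rare states.} The indicator of $\sum_{i\in I}n_i\equiv v\pmod u$ equals $u^{-1}\sum_{\omega^u=1}\omega^{-v}\prod_{i\in I}\omega^{n_i}$. Each summand only rescales some $\lambda_i$, so we may assume that all global conditions are exact.

Choose $K$ such that $\lambda_i(\vc)=0$ whenever $|\vc|>K$. Choose $K'\ge2K+1$ at least as large as every number prescribed by a global condition. The value $Z(\sigma)$ depends only on the configuration $\vn$ of $\sigma$. Put $J=\{i:n_i>K'\}$.

Suppose that $\rho_{ij}=0$ for some $i,j\in J$. If $i\ne j$, every monomial of the product over pairs has degree at least $n_in_j>K(n_i+n_j)$ in the blocks of the elements with state $i$ or $j$. If $i=j$, it has degree at least $\binom{n_i}2>Kn_i$ in these blocks. In both cases $Z(\sigma)=0$. Hence $\vn$ contributes only if $\rho$ has no zero on $J\times J$ and no global condition involves a state of $J$.

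Group the configurations by $J$ and by the counts outside $J$. Within a group, substitute $\ind{n_i>K'}=1-\sum_{v\le K'}\ind{n_i=v}$ for each $i\in J$. This writes $Z_n$ as a signed sum of finitely many sums of the following kind. The counts outside a set $J$ are fixed, with total $o$. The counts $\vn\in\N^J$ are restricted only by $|\vn|=n-o$, and $\rho$ has no zero on $J\times J$. Up to a constant factor, there are $n(n-1)\cdots(n-o+1)\binom{n-o}{\vn}$ maps $\sigma$ with these counts. It remains to show that $Z(\sigma)=\theta(\vn)\,\E[P_0\prod_{i\in J}P_i(\vn,\vxi)^{n_i}]$ for fixed polynomials $P_i$.

\emph{Frequent states.} Let $S=\sigma^{-1}(J)$. We compute modulo all monomials that have degree greater than $K$ in a single block $\vx_a$ with $a\in S$, since the functionals annihilate them. For $i,j\in J$, truncate the logarithm to degree $K$ in each block and write
\[
\log\bigl(Q_{ij}(\vx,\vy)/\rho_{ij}\bigr)=A_{ij}(\vx)+A_{ji}(\vy)+2B_{ij}(\vx,\vy),\qquad
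B_{ij}(\vx,\vy)=\sum_{1\le|\vc|\le K}\vx^{\vc}B_{ij,\vc}(\vy),
\]
where $A_{ij}$ and $B_{ij,\vc}$ have no constant term. As $B_{ij}(\vx,\vy)=B_{ji}(\vy,\vx)$, the product over the pairs inside $S$ is $\theta(\vn)$ times the exponential of
\begin{multline*}
\sum_{a\in S}\Bigl(\sum_{j\in J}n_jA_{\sigma(a)j}(\vx_a)-A_{\sigma(a)\sigma(a)}(\vx_a)-B_{\sigma(a)\sigma(a)}(\vx_a,\vx_a)\Bigr)\\
+\sum_{j\in J}\sum_{\vc}\Bigl(\sum_{a:\sigma(a)=j}\vx_a^{\vc}\Bigr)\Bigl(\sum_{a\in S}B_{j\sigma(a),\vc}(\vx_a)\Bigr).
\end{multline*}
Both factors in each product of the second line are nilpotent, so we can apply \eqref{eq:pair} with one Gaussian pair $(u_{j\vc},v_{j\vc})$ per product. The exponential becomes $\E\prod_{a\in S}V_{\sigma(a)}(\vx_a)$ at $\vm=\vn$, where
\[
V_i(\vx)=\exp\Bigl(\sum_jm_jA_{ij}(\vx)-A_{ii}(\vx)-B_{ii}(\vx,\vx)+\sum_{\vc}u_{i\vc}\vx^{\vc}+\sum_{j,\vc}v_{j\vc}B_{ji,\vc}(\vx)\Bigr).
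\]
The argument of this exponential vanishes at $\vx=\mathbf 0$. So $V_i$, truncated to degree $K$ in $\vx$, is a fixed polynomial.

\emph{The other $o$ elements.} Give each $a\notin S$ its own $M$ Gaussian pairs $(\mathbf u_a,\mathbf v_a)$. By \eqref{eq:pair}, $\lambda_{\sigma(a)}(f)=\E[f(\mathbf u_a)\sum_{\vc}\lambda_{\sigma(a)}(\vc)\mathbf v_a^{\vc}/\vc!]$ for every polynomial $f$. We can therefore take
\begin{align*}
P_i&=\lambda_i\Bigl(V_i(\vx)\prod_{a\notin S}Q_{i\sigma(a)}(\vx,\mathbf u_a)\Bigr),\\
P_0&=\prod_{\substack{a<a'\\a,a'\notin S}}Q_{\sigma(a)\sigma(a')}(\mathbf u_a,\mathbf u_{a'})\ \prod_{a\notin S}\sum_{\vc}\lambda_{\sigma(a)}(\vc)\frac{\mathbf v_a^{\vc}}{\vc!}.\qedhere
\end{align*}
\end{proof}

\begin{example}
Take one state, and let $\lambda_1$ extract the coefficient of $x$. Perfect matchings have $Q_{11}=1+xy$. This gives $P_1=u+v/2$, and $\E P_1^n=(n-1)!!$ for even $n$. Functions without fixed points have $Q_{11}=(1+x)(1+y)$. This gives $P_1=m_1-1$ and the count $(n-1)^n$.
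\end{example}

From now on, the thresholds affect only constants, such as the degrees of the $P_i$ and the number of variables $\vxi$.

\subsection{Algorithm Overview}

The core of the algorithm treats matrices $\rho_{ij}=\exp(2\pi\ii\alpha_{ij})$ with $\alpha$ real and symmetric. In dimension $r\le q$, the symbols $\alpha$ and $\theta$ refer to the leading $r\times r$ submatrix. Now $\theta$ is defined on all of $\Z^r$, has modulus $1$, and satisfies
\begin{equation}\label{eq:cocycle}
\theta(\vn+\vn')=\theta(\vn)\,\theta(\vn')\exp(2\pi\ii\,\vn\cdot\alpha\vn').
\end{equation}
Let $\mathcal R_r=\mathbb C[m_1,\dots,m_r,t_1^{\pm1},\dots,t_r^{\pm1},\vxi]$. The \emph{degree} of a monomial is the sum of the absolute values of its exponents. Its \emph{side degree} is the part of this sum that comes from $\vt$ and $\vxi$. Define a linear functional on $\mathcal R_r$ by
\[
\Phi_r\bigl(\vt^{\vn}f(\vm,\vxi)\bigr)=\theta(\vn)\,\E f(\vn,\vxi).
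\]
The multinomial theorem gives
\begin{equation}\label{eq:power}
\Sigma_k(\rho)=\Phi_q\bigl(P_0\cdot(t_1P_1+\dots+t_qP_q)^k\bigr).
\end{equation}

We can pass from $\Phi_r$ to $\Phi_{r-1}$ by trying every value of the last coordinate. Repeating this would visit every configuration. To avoid that, we merge the branches after each step. We rewrite all of them as combinations of powers of one common polynomial $G$, with polynomial coefficients of degree about $\Delta$, and add the coefficients. The value of $\Delta$ is governed by the following notion.

\begin{definition}[$\Delta$-basis]
Let $\sqrt n\le\Delta\le n$. A \emph{$\Delta$-basis} of $\alpha$ in dimension $r$ consists of linearly independent $\vb_1,\dots,\vb_r\in\Z^r$ and vectors $\veps_j\in\alpha\vb_j+\Z^r$ with
\[
|\vb_j|_\infty\le\Delta^2/n\qquad\text{and}\qquad|\veps_j|_\infty\le\Delta/n .
\]
\end{definition}

The unit vectors always give an $n$-basis. Section~\ref{sec:generic} produces matrices that admit $\Delta\approx n^{2/3}$. Sections~\ref{sec:identities} and~\ref{sec:exchange} carry out the merging, and Section~\ref{sec:eliminate} removes the coordinates. Section~\ref{sec:complexity} reduces arbitrary rational weights to this setting.

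\subsection{Finding Matrices with Short Bases}\label{sec:generic}

Put
\begin{equation}\label{eq:Delta}
\Delta_r=n\ \text{ for }r\le6,\qquad\Delta_r=\lceil n^{2/3+2/r}\rceil\ \text{ for }r>6 .
\end{equation}
This sequence is non-increasing, and $\Delta_r^r=O(n^{2r/3+2})$.

\begin{lemma}\label{lem:line}
Let $\ell\in(n^3,2n^3]$ be a prime with primitive root $\gamma$, let $L=\ell-1$, and let $\rho$ be a symmetric $q\times q$ matrix over $\F_\ell$. In time $\Ot(n^{q/3+8})$ one can find a symmetric matrix $\delta$ over $\F_\ell$ such that, for every $s\in[n^2]$:
\begin{enumerate}
\item every entry of $\rho+s\delta$ is nonzero, say equal to $\gamma^{a_{ij}}$ with $0\le a_{ij}<L$;
\item for every $\kappa\in[L]$ coprime to $L$ and every $r\le q$, the matrix $\alpha=(\{\kappa a_{ij}/L\})$ has a $\Delta_r$-basis in dimension $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only $r>6$ matters. Put $\beta=\Delta_r^2/n$ and $\eta=\Delta_r/n$. Since $\alpha$ is symmetric, the lattices
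\[
\Lambda=\{(\vb/\beta,\ (\alpha\vb+\vk)/\eta):\vb,\vk\in\Z^r\},\qquad
\Lambda^*=\{(\beta(\vk-\alpha\vb),\ \eta\vb):\vb,\vk\in\Z^r\}
\]
are dual to each other. By Banaszczyk's theorem~\cite{Ban93}, the last Euclidean successive minimum of a full-rank lattice in $\mathbb R^{2r}$, multiplied by the first minimum of its dual, is at most $2r$. If $\Lambda$ has $2r$ independent vectors of length at most $1$, their $\vb$-parts span $\mathbb R^r$, and $r$ of them give a $\Delta_r$-basis. Otherwise $\Lambda^*$ has a nonzero vector of length less than $2r$. As $\beta\ge2r$, this vector has $\vb\ne\mathbf 0$. It therefore suffices to exclude every $\vb$ such that
\begin{equation}\label{eq:obstruction}
0<|\vb|_\infty\le2r/\eta\quad\text{and every entry of $\alpha\vb$ is within $2r/\beta$ of an integer.}
\end{equation}

Choose the entries $\delta_{ij}=\delta_{ji}$ one at a time, in order of increasing $i+j$. A \emph{candidate} is a tuple $(s,\kappa,r,\vb)$ with $0<|\vb|_\infty\le2r/\eta$. Let $i$ be the last index with $\vb[i]\ne0$. Say that row $j\le r$ \emph{hits} the candidate if the first $i$ entries of that row of $\rho+s\delta$ are nonzero and $(\alpha\vb)[j]$ is within $2r/\beta$ of an integer. This is decided when $\delta_{ij}$ is chosen, and different rows are decided at different steps.

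Suppose that $\delta_{ij}$ is chosen uniformly. Then $\rho_{ij}+s\delta_{ij}$ is uniform in $\F_\ell$. Given that it is nonzero, $\alpha_{ij}\vb[i]$ is uniform on a subgroup of $\mathbb R/\Z$ of order at least $L\eta/(2r)\ge\beta$. So, whatever the earlier choices were, row $j$ hits with probability at most $(4r+1)/\beta$.

Define an estimator as the sum of the following terms.
\begin{itemize}
\item For each $s$ and each entry, a term that is $1/\ell$ before the entry is chosen, and afterwards is the indicator of $\rho_{ij}+s\delta_{ij}=0$.
\item For each candidate, a product over the $r$ rows. An undecided row contributes $(4r+1)/\beta$, and a decided row contributes the indicator that it hits.
\end{itemize}
A uniform choice of the next entry does not increase the expectation of the estimator. Initially the estimator is
\[
O(n^2/\ell)+\sum_{6<r\le q}O\bigl(n^5(\beta\eta)^{-r}\bigr)=O(1/n),
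\]
because $(\beta\eta)^r\ge n^6$. At each step we try all $\ell$ values and keep one that minimizes the estimator. At the end the estimator is a non-negative integer less than $1$, so it is $0$. Hence no entry vanishes and no $\vb$ satisfies \eqref{eq:obstruction}.

There are $O(n^{q/3+5})$ candidates, and discrete logarithms can be tabulated in time $\Ot(\ell)$. This gives the time bound.
\end{proof}

\subsection{Identities for the Functional}\label{sec:identities}

Fix $r$ and a $\Delta$-basis, and write $\Phi=\Phi_r$. Introduce coordinates $\vz$ by $\vm=\sum_jz_j\vb_j$. By Cramer's rule, this substitution and its inverse have rational entries of $O(\log n)$ bits. Define the derivations
\[
T_i=t_i\partial_{t_i},\qquad X_j=\partial_{z_j}+2\pi\ii\sum_i\veps_j[i]\,T_i .
\]
They do not increase degrees. Hence $\exp(\nu X_j)$ is defined on each finite-dimensional space of polynomials of bounded degree.

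\begin{lemma}\label{lem:identities}
For all $f\in\mathcal R_r$, $\ve\in\Z^r$, $a\in\N$ and $\nu\in\Z$,
\begin{align}
\Phi\bigl(\vt^{\ve}X_j^a(\partial_{\xi_i}f-\xi_if)\bigr)&=0,\label{eq:I1}\\
\Phi\bigl(\vt^{\ve}X_j^a(T_if-m_if+\ve[i]f)\bigr)&=-a\,\vb_j[i]\,\Phi\bigl(\vt^{\ve}X_j^{a-1}f\bigr),\label{eq:I2}\\
\Phi\bigl(\exp(\nu X_j)f\bigr)&=\theta(\nu\vb_j)^{-1}\,\Phi\bigl(\vt^{\nu\vb_j}f\bigr).\label{eq:I3}
\end{align}
The right side of \eqref{eq:I2} is $0$ when $a=0$.
\end{lemma}

\begin{proof}
The operator $\partial_{\xi_i}-\xi_i$ commutes with $\vt^{\ve}$ and with $X_j$, so \eqref{eq:I1} follows from \eqref{eq:stein}.

Put $E=T_i-m_i$. The definition of $\Phi$ gives $\Phi\circ E=0$. Moreover $E\vt^{\ve}=\vt^{\ve}(E+\ve[i])$ and $EX_j=X_jE+\vb_j[i]$. Expanding $\Phi(E\vt^{\ve}X_j^af)=0$ gives \eqref{eq:I2}.

Finally, $\exp(\nu X_j)$ maps $\vt^{\vn}f_0(\vm,\vxi)$ to $\exp(2\pi\ii\nu\,\veps_j\cdot\vn)\,\vt^{\vn}f_0(\vm+\nu\vb_j,\vxi)$. Since $\veps_j-\alpha\vb_j\in\Z^r$, identity \eqref{eq:I3} follows from \eqref{eq:cocycle}.
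\end{proof}

Identities \eqref{eq:I1} and \eqref{eq:I2} will keep side degrees bounded. To control degrees in $\vz$, we combine \eqref{eq:I3} with an approximate expression for a high power of $X_j$. It is essential that its coefficients have modulus about $2^g$ while its error is about $2^{-gh}$, up to logarithmic factors in the exponents.

\begin{lemma}\label{lem:hermite}
Let $g,h\ge1$ be integers and $d=2g$. Let $I$ consist of the pairs $(0,a)$ with $0\le a<d$ and the pairs $(\nu,a)$ with $1\le|\nu|\le h$ and $0\le a<g$. There are rationals $\chi_{\nu,a}$ with $|\chi_{\nu,a}|\le(256d^2h^3)^{d-a}$ such that every operator $X$ on a finite-dimensional complex normed space with $\|X\|\le g/3$ satisfies
\[
\Bigl\|X^d+\sum_{(\nu,a)\in I}\chi_{\nu,a}\exp(\nu X)X^a\Bigr\|\le d!\,2^{-gh}.
\]
\end{lemma}

\begin{proof}
Let $\Omega(y)=\prod_{\nu=1}^h(1-y^2/\nu^2)$ and consider
\begin{equation}\label{eq:contour}
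\frac{d!}{2\pi\ii}\oint_{|y|=3h}\frac{\exp(yX)\,dy}{y^{d+1}\Omega(y)^g}.
\end{equation}
On the contour, $|\Omega(y)|\ge8^h$ and $\|\exp(yX)\|\le\exp(gh)$. So \eqref{eq:contour} has norm at most $d!\,2^{-gh}$. By the residue theorem it equals $\sum_{\nu,a}\chi_{\nu,a}\exp(\nu X)X^a$, where
\[
\chi_{\nu,a}=\frac{d!}{a!}\operatorname*{Res}_{y=\nu}\frac{(y-\nu)^a}{y^{d+1}\Omega(y)^g}.
\]
Here $\chi_{0,d}=1$, and all other nonzero coefficients are indexed by $I$.

The series $\Omega(y)^{-g}$ is a product of $dh$ geometric series with coefficients of modulus at most $1$. Hence $|\chi_{0,a}|\le d^{d-a}(dh)^{d-a}$.

Now let $1\le|\nu|\le h$ and $|y-\nu|=1/2$. For $0\le j\le2h$ we have $\prod_{i=1}^j(i-\frac12)\ge j!/(4h)$. Therefore
\[
|y\,\Omega(y)|=\frac1{h!^2}\prod_{i=-h}^h|y-i|\ \ge\ \frac{(h+\nu)!\,(h-\nu)!}{32h^2\,h!^2}\ \ge\ \frac1{32h^2}.
\]
Since $1/2\le|y|\le2h$, integration over this circle gives $|\chi_{\nu,a}|\le d!\,2^d(64h^3)^g\le(256d^2h^3)^g$. This suffices because $g<d-a$.
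\end{proof}

\subsection{Exchanging the Base of a Power}\label{sec:exchange}

Call $f\in\mathcal R_r$ \emph{short} if it has degree $\Ot(\Delta)$, side degree $O(1)$, and coefficients of modulus at most $2^{\Ot(n)}$. A short polynomial has $\Ot(\Delta^r)$ monomials. Call $F\in\mathcal R_r$ a \emph{base} if it has degree $O(1)$ and polynomially bounded coefficients. Coefficients are stored in fixed point with $n^2$ fractional bits. For a constant integer $c\ge2$, define the base
\[
G=\sum_{j=1}^r\frac{z_j^{c+2}}{c+2}+\sum_{i=1}^r\frac{t_i^c+t_i^{-c}}{c}+\sum_i\frac{\xi_i^{c+1}}{c+1}.
\]
It depends only on $c$ and on the $\Delta$-basis. In the next lemma, the hidden constants of the conclusion depend on those of the hypothesis.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $f$ be short, let $F$ be a base of degree less than $c$, and let $k_0=\Ot(n)$. In time $\Ot(\Delta^rn^{10})$ one can compute short polynomials $f_0,\dots,f_H$, with $H=\Ot(n)$, such that
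\[
\Bigl|\Phi(fF^{k_0})-\sum_{l=0}^H\Phi(f_lG^l)\Bigr|\le2^{-n}.
\]
\end{lemma}

\begin{proof}
We work in the coordinates $\vz$, converting from $\vm$ at the start and back at the end. A conversion factors into $O(r^2)$ elementary linear substitutions. On a short polynomial, each costs $\Ot(\Delta^{r+1})$ arithmetic operations and keeps the polynomial short.

\medskip\noindent\emph{Parameters.}
Let $H=\deg f+ck_0+1$ and $W=(c+3)H$, both of which are $\Ot(n)$. Put
\[
h=\lceil n/\Delta\rceil,\qquad g=\lceil\Delta\log^An\rceil,\qquad d=2g,
\]
where the constant $A$ is fixed later. For $A$ large enough,
\begin{equation}\label{eq:params}
gh\ge n\log^An,\qquad h|\vb_j|\le2r\Delta\le g,\qquad1+2\pi W\Delta/n\le g/3 .
\end{equation}

\medskip\noindent\emph{Terms.}
Put $U_{k,l}=F^kG^l/(k!\,l!)$, and $U_{k,l}=0$ if an index is negative. For a derivation $\partial$ and a monomial $\mon$,
\begin{equation}\label{eq:leibniz}
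\partial(\mon U_{k,l})=(\partial\mon)U_{k,l}+\mon(\partial F)U_{k-1,l}+\mon(\partial G)U_{k,l-1}.
\end{equation}
For the derivations we use, $\deg\partial F<c$ and
\[
\partial_{\xi_i}G=\xi_i^c,\qquad T_iG=t_i^c-t_i^{-c},\qquad X_jG=z_j^{c+1}+2\pi\ii\sum_i\veps_j[i](t_i^c-t_i^{-c}).
\]
A \emph{term} is a tuple $\langle\ve,j,a,\mon,k,l\rangle$. It stands for the number $\Phi(\vt^{\ve}X_j^a(\mon U_{k,l}))$, and $j$ is irrelevant if $a=0$. Its \emph{size} is $\deg\mon+(c+1)a+|\ve|$, and its \emph{height} is its size plus $ck$.

We start from $fF^{k_0}=k_0!\,fU_{k_0,0}$. This is a linear combination of terms with $\ve=\mathbf 0$, $a=l=0$ and height at most $H$. In each \emph{round} we rewrite every term by the first applicable rule below, and then collect equal terms.

\begin{enumerate}
\item \emph{Some $\xi_i$ or $t_i$ has an exponent of absolute value greater than $c$ in $\mon$.} Write $\mon=\xi_i^c\mon'$ or $\mon=t_i^{\pm c}\mon'$, using the sign of that exponent. Apply \eqref{eq:I1} or \eqref{eq:I2}, respectively, to $\mon'U_{k,l+1}$, and expand the inner derivative by \eqref{eq:leibniz}. The given term occurs with coefficient $\pm1$, and we solve for it. All other terms have smaller size and no larger side degree. This holds because $\deg\partial F<c$, because $c\ge2$, and because $t_i^{\mp c}\mon'$ has smaller degree than $t_i^{\pm c}\mon'$.

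\item \emph{$a>0$.} Expand the innermost $X_j$ by \eqref{eq:leibniz}. If $l>0$, this produces $\langle\ve,j,a-1,z_j^{c+1}\mon,k,l-1\rangle$, which has coefficient $1$ and the same size. All other terms have smaller size.

\item \emph{$\ve\ne\mathbf 0$.} Let $i$ be the first index with $\ve[i]\ne0$. Move one factor $t_i^{\pm1}$ from $\vt^{\ve}$ into $\mon$, so that $|\ve|$ decreases. The size does not increase.

\item \emph{$\mon=z_j^{(c+1)d}\mon'$ for some $j$ and some monomial $\mon'$.} Here $a=0$ and $\ve=\mathbf 0$. Consider the terms
\[
S_i=\langle\mathbf 0,j,i,z_j^{(c+1)(d-i)}\mon',k,l+i\rangle\qquad(0\le i\le d).
\]
They all have the same size, and $S_0$ is the given term. The expansion in Rule~2 writes $S_{i+1}$ as $S_i$ plus terms of smaller size. Summing over $i$ writes $S_0$ as $S_d$ plus $O(d)$ terms of smaller size. Guided by Lemma~\ref{lem:hermite} and \eqref{eq:I3}, we then replace $S_d$ by
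\begin{equation}\label{eq:replace}
-\sum_{(\nu,a)\in I}\chi_{\nu,a}\,\theta(\nu\vb_j)^{-1}\,\langle\nu\vb_j,j,a,\mon',k,l+d\rangle .
\end{equation}
In the term indexed by $(\nu,a)$ the size has dropped by $(c+1)(d-a)-|\nu\vb_j|$. This is at least $d-a$, because for $\nu\ne0$ we have $|\nu\vb_j|\le g<d-a$.

\item \emph{$k>0$.} Substitute $U_{k,l}=FU_{k-1,l}/k$. The size grows by less than $c$, so the height decreases.
\end{enumerate}
If no rule applies, the term stands for $\Phi(\mon G^l)/l!$, and we leave it unchanged. These final terms make up the $f_l$. The replacement \eqref{eq:replace} is the only inexact step.

\medskip\noindent\emph{Number of rounds.}
Every term produced by a rule has smaller height than the term it replaces, with at most one exception per application. The exception arises in Rule~2 or~3. It has coefficient $1$, the same height, and smaller $a+|\ve|$. Hence there are at most $(H+1)^2$ rounds.

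\medskip\noindent\emph{Number of terms.}
The quantity $\text{height}+l-a$ never increases. We check this rule by rule.
\begin{itemize}
\item In Rule~1, $l-a$ grows by at most $1$ and the height drops. The only exception is the term from the right side of \eqref{eq:I2}, where $l-a$ grows by $2$ and the height drops by $2c+1$.
\item In Rule~2, $l-a$ is unchanged in the term of equal size, and grows by at most $1$ in the others.
\item In Rule~4, all $S_i$ have the same value of the quantity. In \eqref{eq:replace}, $l-a$ grows by $d-a$ and the height drops by at least as much.
\item Rules~3 and~5 do not change $l-a$.
\end{itemize}
Since the height is at least $a$, we always have $l\le H$, also for the terms $S_i$. Therefore $\deg(\mon U_{k,l})\le W$.

Rule~1 does not increase the side degree of $\mon$. The other rules apply only when all side exponents of $\mon$ have absolute value at most $c$, and they add at most $c$ to the side degree. So the side degree stays $O(1)$. Only Rule~5 increases the size, and it applies only to terms of size $O(d)$. So the size stays $\Ot(\Delta)$, and there are $\Ot(\Delta^r)$ possible monomials $\mon$.

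The vector $\ve$ arises from some $\nu\vb_j$ by at most $H$ steps of Rule~3, so it takes $\Ot(n^2)$ values. Together with $a,k,l\le H$, this gives $\Ot(\Delta^rn^5)$ possible terms.

\medskip\noindent\emph{Growth of coefficients.}
Rule~4 can apply only if $d\le H$. The coefficients in \eqref{eq:replace} are bounded by Lemma~\ref{lem:hermite}, and all other coefficients in the rules are polynomially bounded. Hence there is a polynomially bounded $C_1\ge1$, independent of $A$, with the following property. In one application of a rule, the terms whose height has dropped by $v\ge1$ have coefficients of total modulus at most $C_1^v$.

Let $C_2=2C_1(H+1)^2$. Define the \emph{mass} of a linear combination of terms as $\sum|\text{coefficient}|\cdot C_2^{\text{height}}$. A round multiplies the mass by at most
\[
1+\sum_{v\ge1}(C_1/C_2)^v\le1+(H+1)^{-2}.
\]
So the mass never exceeds three times its initial value. In particular, the coefficients always have total modulus at most $2^{\Ot(n)}$, with hidden constants independent of $A$. The $f_l$ are therefore short.

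\medskip\noindent\emph{Error.}
Give the polynomials of degree at most $W$ the weighted $1$-norm in which a monomial of degree $v$ in $\vz$ has norm $W^v$. In this norm, $\|X_j\|\le1+2\pi W\Delta/n\le g/3$ by \eqref{eq:params}. Each of $\|\Phi\|$, $\|\mon'U_{k,l+d}\|$ and $d!\le H!$ is at most $2^{\Ot(n)}$, again independently of $A$. By Lemma~\ref{lem:hermite} and \eqref{eq:I3}, the value of $S_d$ differs from that of \eqref{eq:replace} by at most $2^{\Ot(n)-gh}$. Summing over all terms and rounds gives a bound of the same form. As $gh\ge n\log^An$, we can fix $A$ so that the total error is at most $2^{-n-1}$.

All coefficients, and the values of all terms, have modulus at most $2^{\Ot(n)}$. So one fixed-point operation changes the represented value and the mass by at most $2^{\Ot(n)-n^2}$. There are polynomially many operations, so rounding contributes less than $2^{-n-1}$.

\medskip\noindent\emph{Time.}
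There are $\Ot(n^2)$ rounds and $\Ot(\Delta^rn^5)$ terms. A rule produces $O(gh)=\Ot(n)$ terms, and an arithmetic operation takes time $\Ot(n^2)$. The numbers $\chi_{\nu,a}$ are computed once, as coefficients of products of $2h+1$ explicit power series truncated at order $d$. This is within the same bound.
\end{proof}

\subsection{Removing the Coordinates}\label{sec:eliminate}

\begin{lemma}\label{lem:eliminate}
Let $n=\Delta_0\ge\Delta_1\ge\dots\ge\Delta_q\ge\sqrt n$. Let $\alpha$ be symmetric, with rational entries of $O(\log n)$ bits, and suppose that it has a $\Delta_r$-basis in each dimension $r\le q$. Let $P_0,\dots,P_q$ have degree $O(1)$ and polynomially bounded integer coefficients, and let $k\le n$. Then \eqref{eq:power} can be computed to within $2^{-n/2}$ in time $\Ot(n^{15}\max_r\Delta_r^r)$.
\end{lemma}

\begin{proof}
We find each basis by inspecting the $O((\Delta_r^2/n)^r)=O(\Delta_r^r)$ possible vectors. For $r=q,q-1,\dots,0$ we construct a list of $\Ot(n^5)$ expressions $\Phi_r(fF^{k_0})$ whose sum approximates \eqref{eq:power}. In each expression $f$ is short for $\Delta=\Delta_r$, $F$ is a base, and $k_0=\Ot(n)$. The hidden constants change from level to level, which is harmless because there are only $q+1$ levels. The list for $r=q$ consists of \eqref{eq:power} alone.

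Given the list for $r$, choose a constant $c\ge2$ larger than the degrees of its bases. Apply Lemma~\ref{lem:exchange} to every entry. The polynomial $G$ is the same each time, so the results add up to a single expression $\sum_l\Phi_r(f_lG^l)$ with $\Ot(n)$ short polynomials $f_l$. This takes time $\Ot(n^{15}\Delta_r^r)$.

Suppose that $r\ge1$. Let $W=\Ot(n)$ bound the degrees of all $f_lG^l$. For $|\nu|\le W$ put $Y_\nu=2\pi\ii\sum_{i<r}\{\nu\alpha_{ir}\}m_i$. We separate the monomials by their exponent $\nu$ of $t_r$, using an average over roots of unity. This gives
\[
\Phi_r(f_lG^l)=\frac1{2W+1}\sum_{|\nu|\le W}\ \sum_{\omega^{2W+1}=1}\omega^{-\nu}\rho_{rr}^{\,\nu(\nu-1)/2}\ \Phi_{r-1}\Bigl(\exp(Y_\nu)\,(f_lG^l)\big|_{m_r=\nu,\,t_r=\omega}\Bigr),
\]
where the formula defining $\Phi_{r-1}$ is also used for non-polynomial functions of $\vm$.

In this formula $Y_\nu$ is evaluated only at integer points of 1-norm at most $W$. There it is purely imaginary, of modulus at most $2\pi W$. If $W'\ge35W$, replacing $\exp(Y_\nu)$ by $\sum_{j<W'}Y_\nu^j/j!$ changes its value by at most $(2\pi W)^{W'}/W'!\le2^{-W'}$. The whole sum then changes by at most $2^{\Ot(n)-W'}$. We choose $W'=\Ot(n)$ so that this is at most $2^{-n}$.

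Write $G'$ for $G$ after the substitution. For an integer $W''=\Ot(n)$ larger than every $l+j$,
\[
G'^{\,l}Y_\nu^j=\binom{l+j}{j}^{-1}\frac1{W''}\sum_{\omega'^{W''}=1}\omega'^{-j}\,(G'+\omega'Y_\nu)^{l+j}.
\]
Each $G'+\omega'Y_\nu$ is a base. Each substituted $f_l$ is short for $\Delta_{r-1}$, because $\Delta_{r-1}\ge\Delta_r$. The $\Ot(n^5)$ choices of $(l,\nu,\omega,j,\omega')$ therefore give the list for $r-1$. Rounding its coefficients to $n^2$ fractional bits changes its value by at most $2^{\Ot(n)-n^2}$.

For $r=0$, each $f_l$ has $O(1)$ monomials $\vxi^{\vc}$. The number $\E[\vxi^{\vc}G^l]/l!$ is the coefficient of $y^l$ in
\[
\prod_i\sum_{j\ge0}\frac{y^j}{j!\,(c+1)^j}\,\E\,\xi_i^{\vc[i]+(c+1)j},
\]
so it is obtained from $O(1)$ products of univariate truncated series. The errors of all levels add up to $\Ot(n^5)\,2^{-n}\le2^{-n/2}$.
\end{proof}

\subsection{Complexity Analysis}\label{sec:complexity}

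\begin{proposition}\label{prop:main}
Fix a sentence and rational weights whose WFOMC is the value $Z_n$ of a counting system with $p$ states. Then $Z_n$ can be computed exactly and deterministically in time $\Ot(n^{2p/3+24})$. If all nonzero $\rho_{ij}$ are equal, time $\Ot(n^{p/2+17})$ suffices.
\end{proposition}

\begin{proof}
\emph{Reduction modulo primes.} Choose a positive integer $B$ such that $B$ times each weight is an integer and all data in Lemma~\ref{lem:gauss} lie in $\Z[\zeta,1/B]$. If there are $v$ predicates, then $B^{vn^2}Z_n$ is an integer of $O(n^2)$ bits. By the Chinese remainder theorem it suffices to compute $Z_n$ modulo $O(n^2)$ primes.

We use primes $\ell\in(n^3,2n^3]$ that are congruent to $1$ modulo the order of $\zeta$. By the prime number theorem for arithmetic progressions, there are $\Theta(n^3/\log n)$ of them. For each one we find a primitive root $\gamma$ and a ring homomorphism $\Z[\zeta,1/B]\to\F_\ell$. By Lemma~\ref{lem:gauss} it remains to evaluate $O(1)$ Gaussian sums $\Sigma_k(\rho)$ over $\F_\ell$, with $k\le n$ and dimension $q\le p$. Lift the coefficients of the $P_i$ to integers in $[0,\ell)$. Then \eqref{eq:sum} is a polynomial in the entries of $\rho$, with integer coefficients and degree less than $n^2$.

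\emph{Interpolation.} Compute $\delta$ by Lemma~\ref{lem:line}. The values $\Sigma_k(\rho+s\delta)$ for $s\in[n^2]$ determine $\Sigma_k(\rho)$ by interpolation in $s$. Fix $s$, and let $L$ and $a_{ij}$ be as in that lemma. Let $S(y)\in\Z[y]$ be the result of substituting $y^{a_{ij}}$ for $\rho_{ij}$ in \eqref{eq:sum}. We need $S(\gamma)\bmod\ell$.

\emph{Passing to the unit circle.} Let $\Psi(y)=\prod(y^{L/\ell'}-1)$, where $\ell'$ runs over the prime divisors of $L$. This polynomial vanishes at the non-primitive $L$-th roots of unity and has modulus at most $L$ on the unit circle. Also $\Psi(\gamma)\not\equiv0\pmod\ell$.

At a primitive root $y=\exp(2\pi\ii\kappa/L)$, the value $S(y)$ is \eqref{eq:power} for $\alpha=(\{\kappa a_{ij}/L\})$. By Lemma~\ref{lem:line}, we may apply Lemma~\ref{lem:eliminate} with the parameters \eqref{eq:Delta}. This approximates $S(y)$ in time $\Ot(n^{2q/3+17})$. We then know $S\Psi$ at all $L$-th roots of unity to within $L2^{-n/2}$. An inverse discrete Fourier transform, followed by rounding, gives the integer polynomial $S\Psi\bmod(y^L-1)$ exactly. Evaluating it at $\gamma$ modulo $\ell$ and dividing by $\Psi(\gamma)$ gives $S(\gamma)\bmod\ell$.

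There are $O(n^2)$ primes, $n^2$ values of $s$ and $O(n^3)$ values of $\kappa$. The calls to Lemma~\ref{lem:eliminate} thus take time $\Ot(n^{2p/3+24})$, which dominates all other steps.

\emph{Equal entries.} If all entries of the matrix of a Gaussian sum equal $\rho_0$, then $\theta(\vn)=\rho_0^{k(k-1)/2}$ throughout \eqref{eq:sum}. After we remove this factor, the lifted sum is an integer and has $\alpha=0$. The unit vectors give a $\lceil\sqrt n\,\rceil$-basis. So one call to Lemma~\ref{lem:eliminate} per prime suffices, at cost $\Ot(n^{q/2+15})$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix a sentence $\Gamma$ in the normal form \eqref{eq:nf} with $p$ 1-types, and fix rational weights. Then $\WFOMC(\Gamma,n,w,\bar w)$ can be computed exactly and deterministically with
\[
O\bigl(n^{2p/3+25}\bigr)
\]
bit operations. If every binary predicate of $\Gamma$ is one of $R_1,\dots,R_M$, then $O(n^{p/2+18})$ bit operations suffice.
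\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:system} with Proposition~\ref{prop:main}.
\end{proof}

\begin{remark}
The exponent $2p/3+25$ is smaller than the one in \eqref{eq:old} whenever $M\ge1$ and $D\ge19$, although \eqref{eq:old} charges unit cost for arithmetic. It is smaller than $p-1$ whenever $p>78$. We have not optimized the additive constant. For very small $D$ the bound \eqref{eq:old} remains better, and it also covers real weights.
\end{remark}

\begin{remark}
The factor $2/3$ comes from a balance. For a typical $\alpha$, lattice vectors $\vb$ of length $u$ achieve $|\veps|_\infty\approx1/u$. Lemma~\ref{lem:hermite} then needs $g\gtrsim n/u$, and about $n$ bits of accuracy need $gh\gtrsim n$. The stored degree is about $g+hu$. The best choice is $u=h=n^{1/3}$ and $g=n^{2/3}$.
\end{remark}

\section{Extension to Modulo Counting Quantifiers}\label{sec:mod}

The normal form of~\cite{Sun26} for \cmod{} is
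\begin{equation}\label{eq:nfmod}
\Gamma\ \land\bigwedge_{j\in[M']}\forall x\exists^{=r'_j,k'_j}y\colon R'_j(x,y)\ \land\bigwedge_{j\in[N']}\exists^{=v'_j,u'_j}x\colon U'_j(x),
\end{equation}
where $\Gamma$ is as in \eqref{eq:nf} and $p$ counts its 1-types over the whole vocabulary. The last group of conjuncts consists of global conditions. The middle group leads to functions $\lambda_i$ of infinite support, which we split into pieces. A \emph{piece} is a function $\N\to\F$ that is finitely supported, or is a multiple of $c\mapsto\omega^c$ for a root of unity $\omega\in\F$.

\begin{lemma}\label{lem:split}
Consider data as in Definition~\ref{def:system}, except that $\lambda_i(\vc)=w_i\prod_j\phi_{ij}(\vc[j])$, where $w_i\in\F$ and $\phi_{ij}$ is a sum of $s_{ij}$ pieces. Then some counting system with $\sum_i\prod_js_{ij}$ states has the same values $Z_n$.
\end{lemma}

\begin{proof}
A new state is an old state $i$ together with a choice of one piece of $\phi_{ij}$ for each $j$. By multilinearity, $Z(\sigma)$ is the sum of the values obtained by making such a choice at every element. As a functional on polynomials, $c\mapsto\omega^c$ is evaluation at $\omega$. So whenever a multiple of this function is chosen for $j$, we substitute $\omega$ for the $j$-th variable of that state in all polynomials $Q$. We then replace the piece by the same multiple of $c\mapsto\ind{c=0}$. This preserves the values and the symmetry of the $Q$, and makes all supports finite. The global conditions are pulled back to the new states.
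\end{proof}

The indicator of a finite set is one piece, and that of a cofinite set is a sum of two. The indicator of a union of residue classes modulo $k$ is a sum of $k$ pieces, by the discrete Fourier transform. The same counts hold after shifting the argument by $1$.

\begin{theorem}\label{thm:mod}
For a fixed sentence in the normal form \eqref{eq:nfmod} and fixed rational weights, WFOMC can be computed exactly and deterministically with $O(n^{2p'/3+25})$ bit operations, where $p'=p\prod_{j\in[M']}k'_j$.
\end{theorem}

\begin{proof}
Repeat the construction of Lemma~\ref{lem:system} with $M+M'$ variables per block. In $\lambda_i$, the factor for $R_j$ is one piece and the factor for $R'_j$ is a sum of $k'_j$ pieces. Lemma~\ref{lem:split} gives a counting system with $p'$ states, and Proposition~\ref{prop:main} applies.
\end{proof}

The corresponding exponent in~\cite{Sun26} is $2p'\prod_{i\in[M]}(k_i+1)+2^{M+M'}-2$. Lemma~\ref{lem:split} also lets us treat arbitrary sentences without expanding $\exists^{\le k}$ into a disjunction.

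\begin{corollary}\label{cor:all}
Fix rational weights and a \cmod{} sentence with $v$ predicates, all unary or binary. Suppose that it has $M'$ occurrences of modulo quantifiers, with moduli $k'_1,\dots,k'_{M'}$, and $M$ occurrences of other quantifiers. Then WFOMC can be computed exactly and deterministically with $O(n^{2p'/3+25})$ bit operations, where $p'=2^v3^M\prod_j(2k'_j)$.
\end{corollary}

\begin{proof}
Write $\forall y\,\phi$ as $\exists^{=0}y\,\neg\phi$. Working from the inside out, take a subformula $\mathsf Qy\,\phi(x,y)$ with $\phi$ quantifier-free, exchanging the roles of $x$ and $y$ if necessary. Replace it by $A(x)$ and add the definitions
\[
\forall x\forall y\colon R(x,y)\leftrightarrow\phi(x,y),\qquad\forall x\colon A(x)\leftrightarrow\mathsf Qy\,R(x,y),
\]
where $A$ and $R$ are fresh and have unit weights. If $x$ does not occur in $\phi$, then $A$ is constant in every model, so the replacement is still correct. Finally take the universal closure of the remaining quantifier-free formula. Every model of the original sentence has exactly one expansion to a model of the new one, so WFOMC is preserved.

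A 1-type is determined by the $v$ original atoms and the atoms $A(x)$, because these determine the atoms $R(x,x)$. Given the 1-type, each second definition restricts the number of $R$-witnesses to a fixed set. For a modulo quantifier this set is a union of residue classes, which needs $k'_j$ pieces for each of the two values of $A(x)$. For any other quantifier it is finite for one value and cofinite for the other, which needs three pieces in total. The constructions of Lemmas~\ref{lem:system} and~\ref{lem:split} thus give at most $p'$ states, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For normal-form \ctwo{} sentences with rational weights, we lowered the exponent of WFOMC from $2p\prod_i(k_i+1)+2^M-2$ to $2p/3+25$. The thresholds disappear from the exponent, and it is not necessary to visit all 1-type configurations. For \cmod{} the exponent still grows with the moduli.

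The algorithm has large constants and has not been implemented. We also prove no lower bound. It is open whether the factor $2/3$ can be reduced to $1/2$ for all sentences of the form \eqref{eq:nf}, whether the dependence on the moduli is necessary, and whether similar bounds hold with a linear order axiom.

\end{document}
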